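# Polynomial Lists Do Not Help Small Groups: A Lower Bound for Mixture Learning under Higher Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider list-decodable mixture learning in $\mathbb R^d$ when each inlier group is only known to have $t$ bounded moments. If a group makes up an $\alpha$-fraction of its union with the outliers, a short list locates its mean up to an error of order $\alpha^{-1/t}$. This rate was known to be necessary only for lists with fewer than about $d$ spare entries, so a list of size $d^2$ might have done much better. We show that no polynomial list improves the exponent. For every even $t$ and every $\delta>0$, error $\alpha^{-(1-\delta)/t}$ requires a list of size $d^{\Omega(\log d/\log^2(1/\alpha))}$. The bound holds for any separation between the groups, and with unlimited samples and time. The hard distributions are projections of tensor products of random vectors built from quadratic phases over a finite field.

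## 1 Introduction

When outliers outweigh a group in a mixture, they can imitate it, and an estimator has to return several candidates for its mean. Dmitriev et al. [1] call this problem *list-decodable mixture learning* (LD-ML). Suppose there are $k$ well-separated groups, each of weight at least $w_{\rm low}$, and an $\varepsilon$-fraction of outliers. Their algorithm returns $k+O(\varepsilon/w_{\rm low})$ candidates. If the groups have $t$ bounded moments and the base learner is optimal, its error on a group of weight $w\le\varepsilon$ is $O_t(\alpha^{-1/t})$, where $\alpha=w/(w+\varepsilon)$.

They also show that a smaller order of error requires $k+d-1$ candidates [1, Proposition 3.5(a)]. This leaves considerable room, since a polynomial-time algorithm can output $d^2$ or $d^{100}$ candidates.

There are two reasons to expect this room to be useful. For Gaussian inliers, longer lists do give arbitrarily small error [4]. For bounded moments, the natural extension of the known lower bound to lists of size $d^j$ forces only error $\alpha^{-1/(t(j+1))}$, as if each factor of $d$ were worth $t$ more moments. We therefore ask:

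*Can a list of polynomial size improve the exponent $1/t$?*

**Contributions.** We prove that it cannot, for any even $t$. For fixed small $\alpha$, we construct one distribution that has $d^{\Omega(\log d)}$ valid decompositions into inliers and outliers, with inlier means nearly $\alpha^{-1/t}$ apart. Hence the error exponent of [1] is optimal among all algorithms with list size $d^{o(\log d)}$, and in particular among all polynomial-time algorithms. No complexity assumption is needed. Table 1 compares the bounds.

The same example shows that long lists do not remove the need for separation of about $w_{\rm low}^{-1/t}$. We also prove that the geometric property behind the construction cannot hold for more than quasi-polynomially many vectors.

| Spare entries in the list | Upper bound [1, 2] | Earlier lower bound | Our lower bound |
|---|---|---|---|
| fewer than $d-1$ | $O_t(\alpha^{-1/t})$ | $\Omega(\alpha^{-1/t})$ [1, 2, 3] | no improvement |
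| $d^{\,j}$, for fixed $j\ge2$ | $O_t(\alpha^{-1/t})$ | $\Omega_t(\alpha^{-1/(t(j+1))})$ | $\alpha^{-(1-\delta)/t}$ |
| $d^{\,o(\log d)}$ | $O_t(\alpha^{-1/t})$ | $\Omega(\sqrt{\log(1/\alpha)})$ | $\alpha^{-(1-\delta)/t}$ |

*Table 1. Error on a small group, for fixed $\alpha\le\alpha_0(t,\delta)$ and $d\to\infty$. The last two earlier lower bounds come from the elementary examples in Section 4.1.*

## 2 Settings

### 2.1 List-decodable mixture learning

We use the model of [1]. Throughout, $t\ge2$ is even and logarithms are natural.

**Definition 2.1.** The class $\mathcal D_t$ consists of the distributions $D$ on $\mathbb R^d$ whose mean $\mu$ satisfies $\mathbb E_{x\sim D}\langle x-\mu,y\rangle^s\le(s-1)!!$ for all unit vectors $y$ and all even $s\le t$.

An *instance* is a decomposition
$$\mathcal X=\sum_{i=1}^k w_iD_i+\varepsilon Q,$$
where $D_i\in\mathcal D_t$ has mean $\mu_i$, each $w_i\ge w_{\rm low}$, and $Q$ is arbitrary. It is *$\Delta$-separated* if $\|\mu_i-\mu_j\|\ge\Delta$ for all $i\ne j$.

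An algorithm has *list size $\ell$ and errors $\beta_1,\dots,\beta_k$* on a class of instances if two conditions hold. It always outputs at most $\ell$ vectors. On each instance of the class, with probability at least $1/2$, every $\mu_i$ is within $\beta_i$ of some output. Our lower bounds allow the algorithm to know the weights and the distribution $\mathcal X$ exactly.

The bounds in [1] are stated in terms of $\tilde w_i=w_i/(w_i+\varepsilon+w_{\rm low}^2)$, which is within a factor of two of $w_i/(w_i+\varepsilon)$.

### 2.2 Moments of complex random vectors

The construction lives in $\mathbb C^D$, which we identify with $\mathbb R^{2D}$. Inner products are linear in the first argument. For a random vector $b$, let
$$N_t(b)=\sup_{\|y\|=1}\big(\mathbb E|\langle b,y\rangle|^t\big)^{1/t}.$$
This quantity obeys the triangle inequality, does not increase under orthogonal projections, and is at least $\|\mathbb Eb\|$. These properties give the following fact.

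**Fact 2.2.** Let $\nu$ be a fixed vector with $N_t(x-\nu)\le\frac12$. Then $\|\mathbb Ex-\nu\|\le N_t(x-\nu)$ and $N_t(x-\mathbb Ex)\le1$. In particular, the law of $x$ belongs to $\mathcal D_t$.

## 3 Main results

Fix $t$ and $\delta\in(0,1)$. The statements below hold for suitable constants $\alpha_0,c,C>0$ that depend only on $t$ and $\delta$. Write
$$K(d,\alpha)=\exp\!\Big(c\,\frac{\log^2d}{\log^2(1/\alpha)}\Big).$$

### 3.1 Lower bound for list-decodable mixture learning

**Theorem 3.1.** Let $k\ge1$ and $\Delta>0$. Fix weights $w_1,\dots,w_k,\varepsilon$ with $\alpha:=w_1/(w_1+\varepsilon)\le\alpha_0$, and let $d\ge\alpha^{-C}$. Suppose an algorithm has list size $\ell$ and finite errors $\beta_1,\dots,\beta_k$ on the $\Delta$-separated instances with these weights. If $\beta_1\le\alpha^{-(1-\delta)/t}$, then
$$\ell\ge k-1+K(d,\alpha).$$

For fixed $\alpha$, the quantity $K(d,\alpha)$ exceeds every power of $d$. So the theorem also covers polynomial lists whose degree depends on the weights.

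**Corollary 3.2.** Let $\gamma<1/t$ and let $F$ be any function. No algorithm with list size $d^{F(k,w_{\rm low})}$ has errors $O((1/\tilde w_i)^\gamma)$ for all weights and dimensions, whatever separation it assumes.

### 3.2 The hard family and the role of separation

Both statements follow from one example.

**Theorem 3.3.** Let $\alpha\le\alpha_0$, $d\ge\alpha^{-C}$ and $\beta=\alpha^{-(1-\delta)/t}$. There are a distribution $P$ on $\mathbb R^d$, a finite set $\mathcal F$ with $|\mathcal F|\ge2K(d,\alpha)$, and decompositions
$$P=\alpha D^f+(1-\alpha)Q^f\qquad(f\in\mathcal F)$$
with the following properties.

1. All $D^f$ and all $Q^f$ belong to $\mathcal D_t$.
2. The means $\mu^f$ of the $D^f$ are pairwise at distance at least $3\beta$.
3. Each $\mu^f$ is at distance at least $3\beta$ from the mean of $Q^f$.

Since $Q^f$ also has bounded moments, a second inlier group can take the place of the outliers.

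**Corollary 3.4.** Let $k=2$, $\varepsilon\le w_1\le\alpha_0$, $d\ge w_1^{-C}$ and $\Delta=w_1^{-(1-\delta)/t}$. Any algorithm with error $\beta_1\le\Delta$ on the $\Delta$-separated instances with these weights has list size at least $K(d,w_1)$.

In this setting $\tilde w_1\ge1/3$, so [1, Theorem 3.3] gives error $O_t(1)$ once the separation is of order $w_{\rm low}^{-4/t}$. By Corollary 3.4, that exponent cannot be lowered below $1/t$, even with polynomial lists.

### 3.3 The limit of the construction

The proof of Theorem 3.3 needs a family of unit vectors and a projection that fixes their tensor powers but shrinks the tangent directions. Quasi-polynomial size is the best possible for such a family.

**Proposition 3.5.** Let $D\ge2$, and let $a_1,\dots,a_M\in\mathbb C^D$ be unit vectors, no two of them parallel. Suppose an orthogonal projection $\Pi$ on $\mathbb C^D\otimes\mathbb C^D$ satisfies, for all $j$ and all $y\perp a_j$,
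$$\Pi(a_j\otimes a_j)=a_j\otimes a_j,\qquad\|\Pi(y\otimes a_j)\|^2\le\tfrac14\|y\|^2 .$$
Then $M\le D^{O(\log D)}$.

With $\frac12$ in place of $\frac14$, the whole sphere would qualify, by projecting onto symmetric tensors. The proposition is a statement about our method and gives no upper bound for LD-ML.

## 4 Construction sketch

This section is informal. Complete proofs are in the appendices.

### 4.1 Elementary examples

We want a distribution $P$ with many events of probability $\alpha$. Conditioning on any one of them should move the mean far while keeping the central moments bounded.

First, let the coordinates be independent, each equal to $p^{-1/t}$ with probability $p$ and to $0$ otherwise. Condition on $j$ given coordinates being nonzero, so that $\alpha=p^j$. This gives $\binom dj$ means at distance about $\alpha^{-1/(tj)}$ from each other. The case $j=1$ recovers the known bound.

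Second, condition a standard Gaussian on a halfspace of probability $\alpha$. This gives $2^{\Omega(d)}$ means, but their distances are only about $\sqrt{\log(1/\alpha)}$.

### 4.2 Tensor products and their noise

Take independent Gaussian vectors $g_1,\dots,g_m$ and a unit vector $a$. Write $g_i=S_ia+b_i$ with $b_i\perp a$. Given the $S_i$, the tensor $g_1\otimes\dots\otimes g_m$ has mean $S_1\cdots S_m\,a^{\otimes m}$. For $m$ of order $\log(1/\alpha)$, an event of probability $\alpha$ can make this product almost $\alpha^{-1/t}$ times its $L^t$ norm.

The difficulty is that the noise grows as well. The term $S_2\cdots S_m\,b_1\otimes a^{\otimes(m-1)}$ has marginals nearly as large as the mean. It is tangent to the manifold of tensor powers, so a linear map that fixes all tensor powers also fixes this term.

### 4.3 A projection that removes the noise

We therefore allow only finitely many vectors $a$. These are the phases $a_f(x)\propto e^{2\pi if(x)/q}$, where $f$ is a quadratic form on $\mathbb F_q^n$.

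The sum $f(x_1)+\dots+f(x_m)$ is invariant under the orthogonal group of $\mathbb F_q^m$. Averaging over this group therefore fixes every $a_f^{\otimes m}$. In a noise term, however, averaging gains roughly a factor $q^{-1/2}$ for each copy of $a_f$. For a large constant $q$, this cancels the factor $S_i$ attached to that copy.

There are about $q^{n^2/2}$ quadratic forms, while the dimension is $q^{nm}$. This is the source of the quasi-polynomial bound.

### 4.4 Fixing the length of the signal

The product $S_1\cdots S_m$ must also be almost constant on our event. For Gaussian factors, confining it to a short window costs extra powers of $\alpha$ and spoils the exponent.

We instead let each $g_i$ be a normalized sum of constantly many random quadratic phases. Its marginals are still nearly Gaussian. But $S_i$ is now a sum of Gauss sums, so after truncation it takes boundedly many values. The product then takes only $m^{O(1)}$ values, and conditioning on its exact value is cheap.

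## 5 Related work

**List-decodable mean estimation.** Charikar, Steinhardt and Valiant [5] gave the first efficient algorithm. Diakonikolas, Kane and Stewart [2, Theorem 1.5] showed that the optimal error under $t$ moments is $\Theta_t(\alpha^{-1/t})$ when the list size depends only on $\alpha$. The version with $d$ hypotheses is [3, Proposition 5.12]. To our knowledge, it is the strongest earlier list-size bound at this error.

The statistical query bound of [2] allows long lists, but it does not exclude a better exponent at a larger polynomial cost. Efficient algorithms that use higher moments appear in [2, 6, 7]. Chen, Compton, Kane and Li [4] raised the question of trading list size for accuracy. For identity-covariance Gaussians, they obtain error $\beta$ with $\exp(O(\log^2(1/\alpha)/\beta^2))$ candidates.

**Mixture learning.** The model and the upper bound are from [1]. So is the reduction from one group to $k$ groups by adding distant components, which we reuse. Optimal separation under bounded covariance is studied in [8].

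**Quadratic phases.** Our vectors $a_f$ are stabilizer states. The orthogonal symmetry of their tensor powers is known, as is the description of their moments by self-orthogonal subspaces. See Nebe, Rains and Sloane [9], Gurevich and Howe [10], and Gross, Nezami and Walter [11], who use this structure to test stabilizer states. Lemma A.1 is a crude form of these facts. Lemma A.3 is the usual tensorization argument from hypercontractivity [12]. We include proofs of both. Our contribution is to use this symmetry to control moments after conditioning.

## 6 Discussion and future work

Under $t$ bounded moments, enlarging the list from $k+O(\varepsilon/w_{\rm low})$ to $d^{o(\log d)}$ leaves the error exponent at $1/t$. Three questions remain.

- We match the exponent but lose a factor $\alpha^{\delta/t}$. We do not know whether long lists can save a smaller factor.
- Our bound exceeds $d$ only when $\log d$ is a large multiple of $\log^2(1/\alpha)$. The regime $d=\mathrm{poly}(1/\alpha)$ is open.
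- For fixed $\alpha$, placing a net around each candidate gives constant error with $e^{O(d)}$ times as many candidates. For $t\ge4$, we do not know where the threshold lies between $d^{\Theta(\log d)}$ and $e^{O(d)}$. Proposition 3.5 indicates that a larger lower bound would need a different mechanism.

## Appendix A. Ingredients and their guarantees

We state four lemmas here and prove them in Appendix C.

Let $q$ be an odd prime, $\omega=e^{2\pi i/q}$ and $n\ge1$. Let $H=\mathbb C^{\mathbb F_q^n}$ with the standard inner product. Let $\mathcal F$ be the set of quadratic forms on $\mathbb F_q^n$, so $|\mathcal F|=q^{n(n+1)/2}$. Define
$$a_f=q^{-n/2}\big(\omega^{f(x)}\big)_{x}\quad(f\in\mathcal F),\qquad a=a_0,\qquad h=\big(\omega^{p(x)}\big)_x ,$$
where $p$ is a uniformly random polynomial of degree at most two, including linear and constant terms. Each $a_f$ is a unit vector, while $h$ is not normalized. Finally, let
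$$\mathcal G=\{0\}\cup\{q^{j/2}\xi:\ j\in\mathbb Z_{\ge0},\ \xi^{4q}=1\}.$$

**Lemma A.1 (Quadratic phases).** Let $y,y'\in H$ be unit vectors.

1. $\mathbb E\langle h,y\rangle=0$, $\ \mathbb E\big[\langle h,y\rangle\langle h,y'\rangle\big]=0$, and $\mathbb E\big[\langle h,y\rangle\overline{\langle h,y'\rangle}\big]=\langle y',y\rangle$.
2. $\mathbb E|\langle h,y\rangle|^{2s}\le q^{2s^2}$ for every integer $s\ge1$.
3. $\langle h,a\rangle\in\mathcal G$ always, and $|\langle a_f,a_{f'}\rangle|\le q^{-1/2}$ for $f\ne f'$.

We view $H^{\otimes m}$ as the space of functions of a matrix $\mathbf x\in\mathbb F_q^{n\times m}$ with columns $x_1,\dots,x_m$. Define
$$(\Pi F)(\mathbf x)=\mathbb E_O\,F(\mathbf xO),$$
where $O$ is uniform in the group $\{O\in\mathbb F_q^{m\times m}:OO^\top=I\}$. Then $\Pi$ is the orthogonal projection onto the invariant functions. For nonempty $J\subseteq[m]$, let $H_J$ be the space of functions that sum to zero and depend only on the columns in $J$.

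**Lemma A.2 (Projection).** If $m\ge3$ and $F\in H_J$, then $\|\Pi F\|^2\le q^{3+|J|-m}\|F\|^2$.

**Lemma A.3 (Tensorization).** Independent random vectors $b_1,\dots,b_j$ satisfy $N_t(b_1\otimes\dots\otimes b_j)\le\prod_iN_t(b_i)$.

Let $G$ be a centered, rotation-invariant complex Gaussian variable, scaled so that $\mathbb E|G|^t=1$. Put
$$\sigma^2=\mathbb E|G|^2,\qquad\kappa=\mathbb E\big[|G|^t\log|G|\big].$$
Both depend only on $t$. Strict convexity of $u\log u$, applied to $u=|G|^t$, gives $\kappa>0$.

**Lemma A.4 (One factor).** For each $\eta\in(0,1)$ there are an odd prime $q$, an integer $r$, and a finite set $\mathcal V\subset\{z\in\mathbb C:0<|z|\le\eta\sqrt q\}$, depending only on $t$ and $\eta$, such that the following holds for every $n\ge1$.

Let $h_1,\dots,h_r$ be independent copies of $h$, and put
$$g=\frac{\sigma}{\sqrt r}\sum_{l=1}^rh_l,\qquad S=\langle g,a\rangle,\qquad b=g-Sa,\qquad Z=\mathbb E\big[|S|^t\mathbf 1\{S\in\mathcal V\}\big].$$
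Let $\widetilde{\mathbb P}$ be the probability measure with density $|S|^t\mathbf 1\{S\in\mathcal V\}/Z$. Write $\widetilde{\mathbb E}$ and $\widetilde N_t$ for quantities computed under it. Then:

1. $Z\ge e^{-\eta}$.
2. $\big|\widetilde{\mathbb E}\log|S|-\kappa\big|\le\eta$.
3. $N_t(g)\le e^\eta$ and $\widetilde N_t(b)\le e^\eta$.

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 3.3

Let $\eta=\delta\min(\kappa,1)/10$, and take $q,r,\mathcal V$ from Lemma A.4. Set
$$m=\Big\lfloor\frac{\log(1/\alpha)}{t(\kappa+3\eta)}\Big\rfloor,\qquad n=\Big\lfloor\frac{\log(d/2)}{m\log q}\Big\rfloor,\qquad\tau=\tfrac14e^{-4\eta m}.$$
By taking $\alpha_0\le1/4$ small, we may assume that $m$ exceeds any given constant depending on $t$ and $\delta$.

**(i) Size of the family.** Let $C=\max\{2,\,2\log q/(t\kappa)\}$. Since $d\ge\alpha^{-C}\ge4$ and $m\le\log(1/\alpha)/(t\kappa)$,
$$\frac{\log(d/2)}{m\log q}\ge\frac{\log d}{C\log(1/\alpha)}\ge1 .$$
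Hence $n\ge1$ and $n\ge\log d/(2C\log(1/\alpha))$. With $c=1/(16C^2)$ we get
$$|\mathcal F|=q^{n(n+1)/2}\ge2e^{n^2/4}\ge2K(d,\alpha).$$
The real dimension of $H^{\otimes m}$ is $2q^{nm}\le d$, so we may regard it as a subspace of $\mathbb R^d$.

**(ii) The distribution and its symmetries.** Let $(g_i,S_i,b_i)$, for $i\in[m]$, be independent copies of $(g,S,b)$. Let $P$ be the law of
$$X=\tau\,\Pi(g_1\otimes\dots\otimes g_m).$$
Lemmas A.3 and A.4(3) give
$$N_t(X)\le\tau e^{\eta m}\le\tfrac14.\tag{B.1}$$

For $f\in\mathcal F$, let $U_f$ be the unitary operator that multiplies by $\omega^{f(x_1)+\dots+f(x_m)}$. Write $f(x)=x^\top Bx$. Then the exponent equals $\operatorname{tr}(B\mathbf x\mathbf x^\top)$, which is unchanged by $\mathbf x\mapsto\mathbf xO$. So $U_f$ commutes with $\Pi$.

Moreover, $p+f$ has the same law as $p$, so $U_f$ preserves the law of $g_1\otimes\dots\otimes g_m$. Therefore $U_f$ preserves $P$.

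Put $v=a^{\otimes m}$ and $v_f=U_fv=a_f^{\otimes m}$. The function $v$ is constant, so $\Pi v=v$. By Lemma A.1(3),
$$\|v_f-v_{f'}\|^2\ge2-2q^{-m/2}\ge1\qquad(f\ne f').\tag{B.2}$$

**(iii) The event.** From now on, $\widetilde{\mathbb P}$ denotes the product of the $m$ tilted measures. Under it, the triples $(g_i,S_i,b_i)$ are still independent, and every $S_i$ lies in $\mathcal V$.

Under $\widetilde{\mathbb P}$, the variables $\log|S_i|$ are bounded by a constant that depends only on $\mathcal V$. By Lemma A.4(2) and Chebyshev's inequality, for large $m$ the bounds
$$e^{(\kappa-2\eta)m}\le|S_1\cdots S_m|\le e^{(\kappa+2\eta)m}\tag{B.3}$$
hold with $\widetilde{\mathbb P}$-probability at least $1/2$.

The product $S_1\cdots S_m$ is determined by how often each element of $\mathcal V$ occurs, so it takes at most $(m+1)^{|\mathcal V|}$ values. Hence there is a number $z$, with $|z|$ in the range (B.3), for which the event
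$$A=\{S_1,\dots,S_m\in\mathcal V,\ \ S_1\cdots S_m=z\}$$
satisfies
$$\widetilde{\mathbb P}(A)\ge\tfrac12(m+1)^{-|\mathcal V|}\ge e^{-\eta m}.\tag{B.4}$$

On $A$, the density of $\widetilde{\mathbb P}$ with respect to the original measure $\mathbb P$ is the constant $|z|^t/Z^m$. It follows that $\mathbb P(\cdot\mid A)=\widetilde{\mathbb P}(\cdot\mid A)$. It also follows, using Lemma A.4(1) and $t\ge2$, that
$$\mathbb P(A)=\widetilde{\mathbb P}(A)\frac{Z^m}{|z|^t}\ge e^{-2\eta m-t(\kappa+2\eta)m}\ge e^{-t(\kappa+3\eta)m}\ge\alpha.\tag{B.5}$$

**(iv) Moments given the event.** For nonempty $J\subseteq[m]$, let $b_J$ be the tensor with $b_i$ in each position $i\in J$ and $a$ in the other positions. Since $b_i\perp a$, we have $b_J\in H_J$. Expanding $g_i=S_ia+b_i$ gives
$$\Pi(g_1\otimes\dots\otimes g_m)=S_1\cdots S_m\,v+E,\qquad E=\sum_{J\ne\emptyset}\Big(\prod_{i\notin J}S_i\Big)\Pi b_J .$$

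Let $Y$ be a unit vector, and let $Y_J$ be the orthogonal projection of $\Pi Y$ onto $H_J$. Then $\langle\Pi b_J,Y\rangle=\langle b_J,Y_J\rangle$. The map $Y\mapsto Y_J$ is the adjoint of the restriction of $\Pi$ to $H_J$, so Lemma A.2 gives $\|Y_J\|\le q^{(3+|J|-m)/2}$.

Lemmas A.3 and A.4(3) give $\widetilde N_t(b_J)\le e^{\eta|J|}$. Also, $|S_i|\le\eta\sqrt q$ under $\widetilde{\mathbb P}$. By the triangle inequality,
$$\widetilde N_t(E)\le\sum_{J\ne\emptyset}(\eta\sqrt q)^{m-|J|}\,e^{\eta|J|}\,q^{(3+|J|-m)/2}\le q^{3/2}(e^\eta+\eta)^m\le q^{3/2}e^{2\eta m}.$$

By (B.4), conditioning on $A$ multiplies this bound by at most $e^{\eta m/t}$. For large $m$ we have $q^{3/2}\le e^{\eta m}$. On $A$ we have $X-\tau zv=\tau E$. Therefore
$$N_t(X-\tau zv)\le\tau e^{4\eta m}=\tfrac14\qquad\text{under }\mathbb P(\cdot\mid A).\tag{B.6}$$

**(v) The decompositions.** Let $D^0$ be the law of $X$ given $A$. By (B.5), $\alpha D^0\le P$ as measures. So $Q^0=(P-\alpha D^0)/(1-\alpha)$ is a probability distribution, and $Q^0\le2P$. Let $D^f$ and $Q^f$ be the images of $D^0$ and $Q^0$ under $U_f$. Since $U_f$ preserves $P$,
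$$P=\alpha D^f+(1-\alpha)Q^f .$$

By (B.6) and Fact 2.2, $D^f\in\mathcal D_t$ and $\|\mu^f-\tau zv_f\|\le\frac14$. By (B.1), a sample from $Q^f$ has $N_t\le2^{1/t}/4\le\frac12$. So $Q^f\in\mathcal D_t$, and its mean has norm at most $\frac12$. This proves property 1.

Together with (B.2), these bounds show that the distances in properties 2 and 3 are at least $\tau|z|-1$. Our choice of $\eta$ gives $(\kappa-6\eta)/(\kappa+3\eta)\ge1-0.9\delta$. Hence, for small $\alpha_0$,
$$\tau|z|\ge\tfrac14e^{(\kappa-6\eta)m}\ge\tfrac14e^{-\kappa}\alpha^{-(1-0.9\delta)/t}\ge4\beta .$$
Since $\beta\ge1$, both properties follow. ∎

### B.2 Proof of Theorem 3.1

Take $P$, $D^f$, $Q^f$ and $\beta$ from Theorem 3.3. The closed balls $B(\mu^f,\beta)$ are pairwise disjoint. Choose $\mu_2,\dots,\mu_k$ at distance more than $\Delta+2\beta+2\max_i\beta_i$ from each other and from every $\mu^f$. Let
$$\mathcal X=(w_1+\varepsilon)P+\sum_{i=2}^kw_i\,\mathcal N(\mu_i,I).$$
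For each $f$ we have $(w_1+\varepsilon)P=w_1D^f+\varepsilon Q^f$. So each $f$ gives a $\Delta$-separated instance, and all these instances have the same input $\mathcal X$.

Run the algorithm on $\mathcal X$. For each $f$, its output is correct for instance $f$ with probability at least $1/2$. By linearity of expectation, some output is correct for at least $|\mathcal F|/2\ge K(d,\alpha)$ instances. This output meets that many of the balls $B(\mu^f,\beta)$, and also the $k-1$ balls $B(\mu_i,\beta_i)$ with $i\ge2$. All these balls are disjoint. ∎

### B.3 Proofs of the corollaries

For Corollary 3.2, choose $\delta$ with $\gamma<(1-\delta)/t$. Fix weights for which $\alpha\le\alpha_0$ is so small that the promised error on the first group is at most $\alpha^{-(1-\delta)/t}$. For large $d$ we have $K(d,\alpha)>d^{F(k,w_{\rm low})}$, which contradicts Theorem 3.1.

For Corollary 3.4, apply Theorem 3.3 with $\alpha=w_1$, so that $\beta=\Delta$. By properties 1 and 3, each decomposition $P=w_1D^f+w_2Q^f+\varepsilon Q^f$ is a $\Delta$-separated instance. As in Section B.2, some output meets at least $K(d,w_1)$ of the disjoint balls $B(\mu^f,\Delta)$. ∎

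## Appendix C. Proofs of the lemmas in Appendix A

### C.1 Proof of Lemma A.1

**Part 1.** The constant term of $p$ makes $p(x)$ uniform. Because $q$ is odd, it also makes $p(x)+p(x')$ uniform. For $x\ne x'$, the linear terms make $p(x)-p(x')$ uniform. The three identities follow.

**Part 2.** Let $\epsilon_i=1$ for $i\le s$ and $\epsilon_i=-1$ for $s<i\le2s$. Expanding the power gives
$$\mathbb E|\langle h,y\rangle|^{2s}\le\sum_{x_1,\dots,x_{2s}}\Big|\mathbb E\,\omega^{\sum_i\epsilon_ip(x_i)}\Big|\prod_{i=1}^{2s}|y(x_i)| .$$
Averaging over the quadratic coefficients of $p$ shows that the expectation vanishes unless $\sum_i\epsilon_ix_ix_i^\top=0$. In that case the rows of the matrix $(x_1,\dots,x_{2s})$ span a subspace $W\subseteq\mathbb F_q^{2s}$ with
$$\sum_i\epsilon_iu_iu'_i=0\qquad\text{for all }u,u'\in W.$$

Fix such a subspace $W$. Choose $I\subseteq[2s]$ so that restriction to $I$ is a bijection $W\to\mathbb F_q^I$. Restriction to the complement of $I$ is then injective too. Indeed, if $u\in W$ vanishes outside $I$, then $\sum_{i\in I}\epsilon_iu_iu_i'=0$ for every $u'\in\mathbb F_q^I$, so $u=0$. In particular, $\dim W\le s$.

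A matrix with all rows in $W$ is thus determined by its columns in $I$, and also by its columns outside $I$. Summing over these matrices and applying Cauchy–Schwarz,
$$\sum\prod_{i=1}^{2s}|y(x_i)|\le\Big(\sum\prod_{i\in I}|y(x_i)|^2\Big)^{1/2}\Big(\sum\prod_{i\notin I}|y(x_i)|^2\Big)^{1/2}\le1 .$$
Each $W$ is spanned by $s$ vectors, so there are at most $q^{2s^2}$ choices of $W$.

**Part 3.** An invertible linear change of variables diagonalizes the quadratic part of $p$. Then $q^{-n/2}\sum_x\omega^{p(x)}$ is a power of $\omega$ times $n$ factors of the form
$$q^{-1/2}\sum_{x\in\mathbb F_q}\omega^{ux^2+u'x}.$$
If $u\ne0$, complete the square and use Gauss's evaluation $\sum_x\omega^{ux^2}\in\{\pm\sqrt q,\pm i\sqrt q\}$. The factor is then a $4q$-th root of unity. If $u=0$, the factor is $0$ or $\sqrt q$. Hence $\langle h,a\rangle\in\mathcal G$.

For the polynomial $f-f'\ne0$, at least one factor has $u\ne0$. So $|\langle a_f,a_{f'}\rangle|\le q^{-n/2}q^{(n-1)/2}=q^{-1/2}$. ∎

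### C.2 Proof of Lemma A.2

The characters $e_M(\mathbf x)=q^{-nm/2}\omega^{\operatorname{tr}(M^\top\mathbf x)}$, for $M\in\mathbb F_q^{n\times m}$, form an orthonormal basis. The group permutes them, since $e_M(\mathbf xO)=e_{MO^\top}(\mathbf x)$.

Let $\mathcal M_J$ be the set of nonzero matrices that vanish outside the columns in $J$. Any $F\in H_J$ can be written as $F=\sum_{M\in\mathcal M_J}F_Me_M$. Summing over the orbits $\Omega$ of the group and applying Cauchy–Schwarz,
$$\|\Pi F\|^2=\sum_\Omega\frac1{|\Omega|}\Big|\sum_{M\in\Omega\cap\mathcal M_J}F_M\Big|^2\le\|F\|^2\max_{M\in\mathcal M_J}\mathbb P_O\big[MO\in\mathcal M_J\big].$$

Fix $M\in\mathcal M_J$ and a nonzero row $u$ of $M$. If $MO\in\mathcal M_J$, then $uO$ is one of the $q^{|J|}$ vectors supported in $J$.

By Witt's extension theorem, the orthogonal group acts transitively on the nonzero vectors with a given sum of squares. So $uO$ is uniform on such a set. Every element of $\mathbb F_q$ is a sum of two squares, so any nonzero choice of the first $m-2$ coordinates extends to a vector in this set. The set therefore has at least $q^{m-2}-1\ge q^{m-3}$ elements. The probability is thus at most $q^{|J|}/q^{m-3}$. ∎

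### C.3 Proof of Lemma A.3

By induction, it suffices to treat two independent vectors $b$ and $b'$. Write a unit tensor as $Y=\sum_ue_u\otimes Y_u$, where the $e_u$ form an orthonormal basis. Conditioning on $b'$ gives
$$\mathbb E|\langle b\otimes b',Y\rangle|^t\le N_t(b)^t\;\mathbb E\Big(\sum_u|\langle b',Y_u\rangle|^2\Big)^{t/2}.$$
By the triangle inequality in $L^{t/2}$, the last expectation is at most $\big(\sum_uN_t(b')^2\|Y_u\|^2\big)^{t/2}=N_t(b')^t$. ∎

### C.4 Proof of Lemma A.4

**Choice of constants.** Let $\phi(z)=|z|^t\mathbf 1\{|z|\le R\}$. By dominated convergence, we can choose $R$ so large that
$$\mathbb E\phi(G)>e^{-\eta},\qquad\Big|\frac{\mathbb E[\phi(G)\log|G|]}{\mathbb E\phi(G)}-\kappa\Big|<\eta.\tag{C.1}$$
Then fix an odd prime $q\ge(R/\eta)^2$.

For each $r$, consider the numbers $\sigma r^{-1/2}(s_1+\dots+s_r)$ with $s_l\in\mathcal G$ and $|s_l|\le r$. Let $\mathcal V_r$ be the set of those with modulus in $(0,R]$. This set is finite and does not depend on $n$. We show that $\mathcal V=\mathcal V_r$ works for large $r$.

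**Passing to the limit.** Take any sequence $n_r\ge1$. In the corresponding spaces $H$, take any unit vectors $y_r$ and $y_r'$ with $y_r\perp a$. Let $r\to\infty$.

The pair $(S,\langle g,y_r\rangle)$ is a normalized sum of $r$ i.i.d. vectors in $\mathbb C^2=\mathbb R^4$. By Lemma A.1(1), the summands have the same mean and covariance as $(G,G')$, where $G'$ is an independent copy of $G$. By Lemma A.1(2), their moments of order $t+2$ are bounded uniformly in $r$.

Lyapunov's central limit theorem for triangular arrays shows that the pair converges in law to $(G,G')$. Likewise, $\langle g,y'_r\rangle$ converges in law to $G$. By the Marcinkiewicz–Zygmund inequality, these normalized sums also have uniformly bounded moments of order $t+2$. So their $t$-th powers are uniformly integrable.

Let $\phi_r=|S|^t\mathbf 1\{S\in\mathcal V_r\}$. By Lemma A.1(3), $\phi_r=\phi(S)$ unless $|\langle h_l,a\rangle|>r$ for some $l$. By Chebyshev's inequality and a union bound, this exception has probability at most $1/r$.

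The functions $\phi(z)$ and $\phi(z)\log|z|$, the latter extended by $0$ at $z=0$, are bounded and continuous off a circle. Consequently,
$$\begin{aligned}
\mathbb E\phi_r&\to\mathbb E\phi(G), & \mathbb E[\phi_r\log|S|]&\to\mathbb E[\phi(G)\log|G|],\\
\mathbb E\big[\phi_r|\langle g,y_r\rangle|^t\big]&\to\mathbb E\phi(G), & \mathbb E|\langle g,y_r'\rangle|^t&\to1 .
\end{aligned}$$

**Conclusion.** The sequences were arbitrary, so these limits are uniform in $n$ and in the unit vectors. For large $r$, the first line and (C.1) give parts 1 and 2.

The second line gives $N_t(g)\le e^\eta$, and also $\widetilde{\mathbb E}|\langle g,y\rangle|^t\le e^{\eta}$ for all unit vectors $y\perp a$. For a general $y$ we have $\langle b,y\rangle=\langle g,y_\perp\rangle$, where $y_\perp$ is the component of $y$ orthogonal to $a$. This proves part 3. ∎

## Appendix D. Proof of Proposition 3.5

Let $V_m=\operatorname{span}\{a_j^{\otimes m}:j\in[M]\}$, with orthogonal projection $\Pi_m$. The range of $\Pi$ contains $V_2$, so the hypothesis also holds for $\Pi_2$. In the first two steps, $a$ denotes any one of the $a_j$.

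**Two factors.** Every $F\in V_2$ is symmetric, so
$$F=\lambda\,a\otimes a+y\otimes a+a\otimes y+F'',$$
with $y\perp a$ and $F''\in a^\perp\otimes a^\perp$. Since $F-\lambda\,a\otimes a\in V_2$, the hypothesis gives
$$\|y\|^2=\big\langle F-\lambda\,a\otimes a,\ \Pi_2(y\otimes a)\big\rangle\le\tfrac12\|y\|\sqrt{2\|y\|^2+\|F''\|^2}.$$
Hence
$$\|y\|^2\le\tfrac12\|F''\|^2.\tag{D.1}$$

**Many factors.** For $F\in V_m$, let $u_i$ be the squared norm of its component in $(a^\perp)^{\otimes i}\otimes a^{\otimes(m-i)}$. Fix $1\le i<m$. Contract the first $i-1$ positions of $F$ with a vector from an orthonormal basis of $(a^\perp)^{\otimes(i-1)}$, and each of the last $m-i-1$ positions with $a$. The result lies in $V_2$.

Applying (D.1) and summing over the basis gives $u_i\le u_{i+1}/2$. Thus $u_1\le2^{1-m}\|F\|^2$ for all $F\in V_m$, which implies
$$\|\Pi_m(y\otimes a^{\otimes(m-1)})\|^2\le2^{1-m}\|y\|^2\qquad(y\perp a).\tag{D.2}$$

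**Counting.** Let $\rho_m=\frac1M\sum_j(a_ja_j^*)^{\otimes m}$, and let $\mathsf H_m=-\operatorname{tr}(\rho_m\log\rho_m)$, with $\mathsf H_0=0$. Put $\rho_m'=(I/D)\otimes\rho_{m-1}$. Then $\operatorname{tr}(\Pi_m\rho_m)=1$, while (D.2) gives
$$\operatorname{tr}(\Pi_m\rho'_m)\le\frac{1+D2^{1-m}}D .$$

The quantum relative entropy of $\rho_m$ with respect to $\rho_m'$ equals $\log D+\mathsf H_{m-1}-\mathsf H_m$. Relative entropy does not increase under a measurement [13]. Applying the measurement $\{\Pi_m,I-\Pi_m\}$ shows that it is at least $-\log\operatorname{tr}(\Pi_m\rho_m')$. Therefore
$$\mathsf H_m-\mathsf H_{m-1}\le\log(1+D2^{1-m}).$$

No two of the $a_j$ are parallel, so the Gram matrix of the $a_j^{\otimes m}$ tends to the identity as $m\to\infty$. Hence $\mathsf H_m\to\log M$, and
$$\log M\le\sum_{m\ge1}\log(1+D2^{1-m})=O(\log^2D).\qquad∎$$

This order is attained. Take $q=3$ and $m=10$ in Appendix A. By Lemma A.2 and the symmetries $U_f$, the $3^{n(n+1)/2}$ vectors $a_f^{\otimes5}$ satisfy the hypothesis in dimension $D=3^{5n}$.
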